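# Sharp Tail Comparison with Sums for General Functions of Independent Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Liu (2024) bound the moments of a separately Lipschitz function $f$ of independent variables by those of a Rademacher sum of its envelopes. We ask whether the tails can be compared as well, at the same level and without moment assumptions. For arbitrary distributions, we prove that the tail of $f(X)-f(X')$ is at most twice the tail of that sum, and that the factor two is optimal. For unimodal distributions the factor is one. Thus, for Pareto, Weibull, lognormal, Student and stable variables, the sum has exactly the largest symmetrized tail among all $\ell_1$-Lipschitz functions, at every level and for every sample size. In the unimodal case we also treat Hilbert-valued functions, with a factor below $4.47$.

**Keywords:** Bounded differences, contraction principle, heavy tails, unimodality, symmetrization

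## 1. Introduction

The bounded difference inequality (McDiarmid, 1998) extends Hoeffding's bound from sums to general functions of independent variables. Learning problems with unbounded data have motivated versions for sub-Gaussian and sub-exponential differences (Kontorovich, 2014; Maurer and Pontil, 2021). Li and Liu (2024) reach heavier tails by comparing the function with a sum. Suppose that replacing $x_i$ by $y_i$ changes $f$ by at most $F_i(x_i,y_i)$. The inequality behind their Theorem 5 (see also Adamczak, 2008) is

$$\mathbb Eh\big(f(X)-\mathbb Ef(X)\big)\le \mathbb Eh(R),\qquad R=\sum_{i=1}^n\epsilon_iF_i(X_i,X_i'),\tag{1}$$

for convex $h$, where $X'$ is an independent copy of $X$ and the $\epsilon_i$ are Rademacher variables.

Inequality (1) is a nonlinear form of the contraction principle, which is their Lemma 2. The linear principle also holds for tails: shrinking the coefficients of a Rademacher sum at most doubles any tail probability (Ledoux and Talagrand, 1991, Theorem 4.4). Does the nonlinear principle hold for tails too?

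This does not follow from (1), whose best tail bound is $\inf_{a<t}\mathbb E(R-a)_+/(t-a)$. That bound is within a constant of $\mathbb P(R>t)$ when the tail of $R$ is log-concave, a fact underlying the Gaussian and binomial comparisons of Pinelis (2006) and Bentkus (2007). For a tail proportional to $t^{-p}$, it loses a factor $(p/(p-1))^p$ if $p>1$ and is infinite if $p\le1$.

Other work on unbounded variables gives bounds for particular tail classes (Fresen, 2018), bounds under Orlicz or one-sided conditions (Birrell, 2026; Eshima et al., 2026), and comparisons in the convex order (Khribch and Chérief-Abdellatif, 2026). The closest exact results concern special functions or special laws. Birnbaum (1948) compares sums of symmetric unimodal variables. Dzindzalieta et al. (2012) use extremal set theory to treat odd Lipschitz functions of symmetric variables with a common bound. For the uniform law on a cube, isoperimetry shows that the sum is extremal (Bollobás and Leader, 1991a; Nakajima, 2019).

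This paper answers the question with three results, which to our knowledge are new. Write $\Delta=f(X)-f(X')$.

1. For all distributions and envelopes, $\mathbb P(\Delta>t)\le2\,\mathbb P(R>t)$, and the constant is optimal.
2. For unimodal real variables and $F_i(u,v)=c_i|u-v|$, we have $\mathbb P(\Delta>t)\le\mathbb P(R>t)$. The weighted sum attains equality at every $t$.
3. In the setting of the second result, Hilbert-valued functions satisfy $\mathbb P(\|\Delta\|>t)\le\frac{2e^3}{9}\mathbb P(|R|>t)$.

Consequently, any tail estimate for sums of independent symmetric variables transfers to general functions with no change in its exponents or thresholds.

Section 2 develops the comparisons. Section 3 specializes them to concrete distributions, Section 4 applies them to learning problems, and Section 5 concludes. The remaining proofs are in the appendices.

## 2. A Comparison Framework

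### 2.1 Notations

Let $X=(X_1,\dots,X_n)$ have independent coordinates in a measurable space $\mathcal X$, and let $X'$ be an independent copy. The Rademacher variables $\epsilon_i$ are independent of each other and of everything else. All functions are measurable. We write $v_+=\max(v,0)$ and $v_-=\max(-v,0)$. Operations and inequalities on vectors are coordinatewise.

**Definition 1** *A function $f$ has envelopes $F_i:\mathcal X^2\to[0,\infty)$ if $|f(x)-f(y)|\le F_i(x_i,y_i)$ whenever $x$ and $y$ agree outside coordinate $i$. For $c\in[0,\infty)^n$, a function on a subset of $\mathbb R^n$ is $c$-Lipschitz if $|f(x)-f(y)|\le\sum_ic_i|x_i-y_i|$. It is 1-Lipschitz if this holds with every $c_i=1$.*

For the envelopes $c_i|u-v|$, the variable $R$ in (1) has the law of $\sum_ic_i(X_i-X_i')$. Both $R$ and $\Delta=f(X)-f(X')$ are symmetric, so comparisons of their upper tails also hold for their absolute values.

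**Definition 2** *A real random variable is unimodal if, for some $m$, its law is a mixture of the point mass at $m$ and a density that is nondecreasing on $(-\infty,m)$ and nonincreasing on $(m,\infty)$. An integer-valued variable is lattice unimodal if its mass function on $\mathbb Z$ is nondecreasing up to some point and nonincreasing from that point on.*

### 2.2 Main Results

We need three lemmas. The first two concern odd functions, that is, functions with $g(-v)=-g(v)$.

**Lemma 3** *Let $g:\{-1,1\}^n\to\mathbb R$ be odd and $c$-Lipschitz. For all $t>0$,*

$$\mathbb P(g(\epsilon)\ge t)\le\mathbb P\Big(\sum_ic_i\epsilon_i\ge t\Big)+\mathbb P\Big(\sum_ic_i\epsilon_i>t\Big).$$

**Proof** Put $[n]=\{1,\dots,n\}$, $c(I)=\sum_{i\in I}c_i$, $D=c([n])-t$ and $\mathcal A=\{g\ge t\}$. If $e,e'\in\mathcal A$ differ exactly on $J$, then

$$2t\le g(e)-g(-e')\le2c([n]\setminus J),$$

so $c(J)\le D$.

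Identify a sign vector $e$ with $u\in\mathbb F_2^n$ through $e_i=(-1)^{u_i}$, and write $u^I=\prod_{i\in I}u_i$. For $u,w\in\mathcal A$, over $\mathbb F_2$,

$$\mathbf 1_{\{u=w\}}=\prod_i(1+u_i+w_i)=\sum_{K:\,c(K)\le D}(u+w)^K=\sum_{\substack{I\cap I'=\emptyset\\ c(I)+c(I')\le D}}u^Iw^{I'}.$$

The middle equality holds because $(u+w)^K$ vanishes unless $u$ and $w$ differ everywhere on $K$.

Each term of the last sum has $c(I)\le D/2$ or $c(I')<D/2$. Group the terms of the first kind by $I$ and the remaining terms by $I'$. Each group is a matrix of rank at most one, and their sum is the identity matrix indexed by $\mathcal A$. Hence

$$\#\mathcal A\le\#\{I:c(I)\le D/2\}+\#\{I:c(I)<D/2\}.$$

If $I$ is the set of minus signs of $e$, then $\sum_ic_ie_i-t=D-2c(I)$. Dividing by $2^n$ gives the claim. ■

**Lemma 4** *Let $V$ be uniform on a box $Q$, and let $g:Q\to\mathbb R$ be odd and 1-Lipschitz.*

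*(i) If $Q=\prod_i\{-L_i,\dots,L_i\}$ with integers $L_i\ge0$, then $\mathbb P(g(V)\ge k)\le\mathbb P(\sum_iV_i\ge k)$ for all integers $k\ge1$.*

*(ii) If $Q=\prod_i[-L_i,L_i]$ with $L_i\ge0$, then $\mathbb P(g(V)>t)\le\mathbb P(\sum_iV_i>t)$ for all $t\ge0$.*

This is a grid form of Katona's (1964) intersection theorem, and we do not claim it as new. For equal sides it follows from Bollobás and Leader (1991a). We need unequal sides, and Appendix A.1 gives a full proof.

The usual symmetrization represents two independent copies by a random sign. The next lemma replaces the sign by a uniform variable.

**Lemma 5** *Let $Y$ be unimodal and let $Y'$ be an independent copy. There are random variables $A\in\mathbb R$, $\eta\in\{-1,1\}$, $L\ge0$ and $V$ such that $V$ is uniform on $[-L,L]$ given $(A,\eta,L)$, and*

$$(Y,Y')\overset d=(A+\eta V_+,\ A+\eta V_-).$$

*If $Y$ is lattice unimodal, the same holds with $A$ and $L$ integer-valued and $V$ conditionally uniform on $\{-L,\dots,L\}$.*

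**Proof** Write the density, or mass function, as $p=\int_0^\infty\mathbf 1_{\{p>s\}}\,ds$. This represents $Y$ as a uniform point of a random bounded closed interval $I$, drawn from a family that is totally ordered by inclusion. In the real case all these intervals contain $m$, and an atom corresponds to $I=\{m\}$. In the lattice case they are intervals of integers. Represent $Y'$ independently by an interval $I'$.

Set $(A,B)=(Y,Y')$ if $I\subseteq I'$, and $(A,B)=(Y',Y)$ otherwise. Given $(I,I',A)$, the point $B$ is uniform on the larger interval $I\cup I'$, and this interval contains $A$.

Let $\eta$ be the sign of $B-A$, chosen by a fair coin if $B=A$. Let $L$ be the distance from $A$ to the endpoint of $I\cup I'$ in direction $\eta$. Given $(I,I',A,\eta)$, the variable $|B-A|$ is uniform on $[0,L]$ in the real case. In the lattice case it takes the values $0,1,\dots,L$ with weights proportional to $\frac12,1,\dots,1$. In both cases $V=\epsilon|B-A|$, with a new independent sign $\epsilon$, has the required conditional law.

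Finally, $(A+\eta V_+,A+\eta V_-)$ equals $(B,A)$ or $(A,B)$ according to $\epsilon$. It is therefore the pair $(Y,Y')$ placed in a uniformly random order, which has the law of $(Y,Y')$. ■

We can now prove the comparison for arbitrary distributions.

**Theorem 6** *Let $f$ have envelopes $F_i$. For all $t\ge0$,*

$$\mathbb P\big(f(X)-f(X')>t\big)\le2\,\mathbb P\Big(\sum_{i=1}^n\epsilon_iF_i(X_i,X_i')>t\Big).\tag{2}$$

*The inequality remains true, with the same constant, if the $F_i(X_i,X_i')$ are replaced by independent variables $W_i$ that stochastically dominate them.*

**Proof** By quantile coupling, we may assume that the triples $(X_i,X_i',W_i)$ are independent and that $W_i\ge F_i(X_i,X_i')$. For $e\in\{-1,1\}^n$, let $X^e_i=X_i$ if $e_i=1$ and $X^e_i=X_i'$ otherwise.

Given the triples, $g(e)=f(X^e)-f(X^{-e})$ is odd. Flipping $e_i$ changes each of its two terms by at most $W_i$, so $g$ is $W$-Lipschitz. Unconditionally, $g(\epsilon)$ has the law of $\Delta$. Apply Lemma 3 conditionally at level $t+\delta$, take expectations, and let $\delta\downarrow0$. ■

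For unimodal variables the factor two disappears.

**Theorem 7** *(i) Let the $X_i$ be unimodal and let $f:\mathbb R^n\to\mathbb R$ be $c$-Lipschitz. For all $t\ge0$,*

$$\mathbb P\big(f(X)-f(X')>t\big)\le\mathbb P\Big(\sum_{i=1}^nc_i(X_i-X_i')>t\Big).\tag{3}$$

*(ii) Let the $X_i$ be lattice unimodal and let $f:\mathbb Z^n\to\mathbb R$ be 1-Lipschitz. For all integers $k\ge1$,*

$$\mathbb P\big(f(X)-f(X')\ge k\big)\le\mathbb P\Big(\sum_{i=1}^n(X_i-X_i')\ge k\Big).$$

**Proof** In (i), discard the coordinates with $c_i=0$ and rescale the others, so that $f$ is 1-Lipschitz in both parts. Apply Lemma 5 independently in each coordinate, and condition on the vectors $(A,\eta,L)$. Then $V$ is uniform on a box, and $\Delta$ is represented by $g(V)$, where

$$g(v)=f(A+\eta v_+)-f(A+\eta v_-).\tag{4}$$

The function $g$ is odd. It is also 1-Lipschitz, because $|v_+-w_+|+|v_--w_-|=|v-w|$ for real $v,w$. Lemma 4 bounds its conditional tail by that of $\sum_iV_i$. This sum has the same conditional law as $\sum_i\eta_iV_i$, which represents $\sum_i(X_i-X_i')$. Taking expectations proves both parts. ■

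The same symmetrization handles vector-valued functions. The proof is in Appendix A.2.

**Theorem 8** *Let the $X_i$ be unimodal, let $H$ be a real Hilbert space, and let $f:\mathbb R^n\to H$ satisfy $\|f(x)-f(y)\|\le\sum_ic_i|x_i-y_i|$. For all $t\ge0$,*

$$\mathbb P\big(\|f(X)-f(X')\|>t\big)\le\frac{2e^3}{9}\,\mathbb P\Big(\Big|\sum_{i=1}^nc_i(X_i-X_i')\Big|>t\Big).$$

There are two ways to remove the independent copy from the left side.

**Corollary 9** *Let $t\ge0$.*

*(i) If $M$ is a median of $f(X)$, then $\mathbb P(f(X)-M>t)\le4\,\mathbb P(R>t)$. In the setting of Theorem 7(i), the constant 4 can be replaced by 2.*

*(ii) If the $X_i$ are real and symmetric and $f$ is odd and $c$-Lipschitz, then $\mathbb P(f(X)>t)\le2\,\mathbb P(\sum_ic_iX_i>t)$. If the $X_i$ are also unimodal, the constant 2 can be replaced by 1.*

**Proof** For every real $a$, independence gives

$$\mathbb P(f(X)>a+t)\,\mathbb P(f(X)\le a)\le\mathbb P(\Delta>t).\tag{5}$$

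Taking $a=M$ proves (i). For (ii), condition on the $|X_i|$ and use Lemma 3. In the unimodal case, each $c_iX_i$ is a mixture of uniform variables on centered intervals, so Lemma 4(ii) applies conditionally. ■

The following proposition, proved in Appendix A.3, describes how far these statements can be improved.

**Proposition 10** *(i) The constant in (2) and both constants in Corollary 9(i) are optimal.*

*(ii) No constant works in the first inequality of Corollary 9(i) if the median is replaced by the mean.*

*(iii) Let $X_1,X_2,\dots$ be i.i.d. with finite variance. If (3) holds for all $n,c,f,t$, then $X_1-X_1'$ is unimodal. If $X_1$ is symmetric, Corollary 9(ii) holds with constant 1 for all $n,c,f,t$ if and only if $X_1$ is unimodal.*

*(iv) The best constant in Theorem 8 is greater than $3.15$.*

**Remark 11** Several ingredients are borrowed. The rank argument in Lemma 3 is that of Croot et al. (2017). Huang et al. (2020, Section 2) observed that, for equal weights, it recovers Kleitman's (1966) diameter theorem up to a factor two. We use the fact that it survives arbitrary real weights, for which the factor two is no longer a loss. Lemma 5 refines the theorem of Hodges and Lehmann (1954) that $Y-Y'$ is unimodal. Their statement concerns only the difference, whereas a nonlinear function requires a representation of the pair. Theorem 8 combines Lemma 5 with the moment comparison method of Eaton (1974) and Pinelis (1994), which is the source of the constant $2e^3/9$.

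## 3. Applications to Concrete Distributions

We consider three classes, in order of increasing tail weight. Proofs for this section and the next are in Appendix B.

### 3.1 Bernoulli Random Variables

**Corollary 12** *Let the $X_i$ be Bernoulli variables with arbitrary parameters $p_i$, and let $f:\{0,1\}^n\to\mathbb R$ have differences bounded by 1. For all integers $k\ge1$,*

$$\mathbb P(\Delta\ge k)\le\mathbb P\Big(\sum_iX_i-\sum_iX_i'\ge k\Big).$$

**Remark 13** The isoperimetric theorem of Bollobás and Leader (1991b) for the biased cube concerns monotone sets and a common bias. Corollary 12 needs neither restriction. Theorem 7(ii) gives the same comparison for Poisson, geometric and zeta variables.

### 3.2 Weak-Exponential Random Variables

**Corollary 14** *Let $\alpha,b_i>0$, and suppose that $\mathbb P(F_i(X_i,X_i')>s)\le\exp(-(s/b_i)^\alpha)$ for all $s\ge0$. Let the $Z_i$ be independent and symmetric with $\mathbb P(|Z_i|>s)=\exp(-s^\alpha)$. For all $t\ge0$,*

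$$\mathbb P(\Delta>t)\le2\,\mathbb P\Big(\sum_ib_iZ_i>t\Big).$$

*For $\alpha=1$ and distinct $b_i$, the right side equals*

$$\sum_{i=1}^ne^{-t/b_i}\prod_{j\ne i}\frac{b_i^2}{b_i^2-b_j^2},$$

*and one admissible choice of $f$ and $X$ attains half of this value at every $t$.*

### 3.3 Stable Random Variables

**Corollary 15** *Let the $X_i$ be $\alpha$-stable, with any skewness, normalized so that their characteristic functions have modulus $e^{-|s|^\alpha}$. Let $Z$ be symmetric $\alpha$-stable with the same normalization. For all $t>0$,*

$$\max_{f\ c\text{-Lipschitz}}\mathbb P(\Delta>t)=\mathbb P\Big(\Big(2\sum_ic_i^\alpha\Big)^{1/\alpha}Z>t\Big).$$

*In particular, for standard Cauchy variables, every $c$-Lipschitz $f$ with median $M$ satisfies*

$$\mathbb P(f(X)-M>t)\le\frac2\pi\arctan\frac{2\sum_ic_i}{t}.$$

**Remark 16** For $\alpha\le1$ and $c\neq0$, the variable $R$ is not integrable, so (1) gives no tail bound. Corollary 15 still identifies the worst case exactly.

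## 4. Applications to Statistical Learning

### 4.1 Norms of Random Sums

**Corollary 17** *Let the $X_i$ take values in a separable normed space, and let $M$ be a median of $\|\sum_iX_i\|$. For all $t\ge0$,*

$$\mathbb P\Big(\Big|\,\Big\|\sum_iX_i\Big\|-M\Big|>t\Big)\le4\,\mathbb P\Big(\Big|\sum_i\epsilon_i\|X_i-X_i'\|\Big|>t\Big).$$

### 4.2 Uniform Deviation Bounds

Let the $X_i$ be i.i.d. in a separable metric space $(\mathcal X,d)$. Let $\mathcal G$ be a countable class of integrable functions with Lipschitz constant $K$. Assume that the Rademacher complexity $\mathcal R=\mathbb E\sup_{g\in\mathcal G}|\frac1n\sum_i\epsilon_ig(X_i)|$ is finite.

**Corollary 18** *For all $t\ge0$,*

$$\mathbb P\Big(\sup_{g\in\mathcal G}\Big|\frac1n\sum_ig(X_i)-\mathbb Eg(X_1)\Big|>4\mathcal R+t\Big)\le4\,\mathbb P\Big(\frac Kn\sum_i\epsilon_id(X_i,X_i')>t\Big).$$

The corresponding Theorem 38 of Li and Liu (2024) assumes weak-exponential data. Here the variance may be infinite, at the price of a larger complexity term.

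### 4.3 Stability of Regularized Regression

Fix inputs $x_i$ in a real Hilbert space and $\lambda>0$. Let $\ell$ be a convex loss with 1-Lipschitz derivative, such as the Huber loss, and set

$$\hat w(y)=\operatorname*{argmin}_w\ \frac1n\sum_i\ell(\langle w,x_i\rangle-y_i)+\frac\lambda2\|w\|^2 .$$

**Corollary 19** *If the labels $Y_i$ are independent and unimodal and $Y'$ is an independent copy of $Y$, then for all $t\ge0$,*

$$\mathbb P\big(\|\hat w(Y)-\hat w(Y')\|>t\big)\le\frac{2e^3}9\,\mathbb P\Big(\Big|\sum_i\|x_i\|(Y_i-Y_i')\Big|>\lambda nt\Big).$$

## 5. Conclusion

After symmetrization, the comparison (1) holds for tails at an unchanged level. The optimal factor is two for arbitrary distributions and one for unimodal distributions. We have not determined the best Hilbert-space constant, which lies between $3.15$ and $4.47$. We also do not know whether Theorem 8 extends to arbitrary distributions, or whether unimodality of the differences $X_i-X_i'$ suffices for (3).

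## Appendix A. Proofs of Section 2

### A.1 Proof of Lemma 4

The proof follows Katona's scheme. Its shadow estimate is obtained by linear algebra, in the spirit of Frankl and Füredi (1984) and Proctor (1982).

**Proof** (i) Put $\ell=2L$, $\Gamma=\prod_i\{0,\dots,\ell_i\}$ and $N=\sum_iL_i$, and write $|a|=\sum_ia_i$ for $a\in\Gamma$. Let $G=\{a\in\Gamma:g(a-L)\ge k\}$. For $a,b\in G$ we have $g(a-L)-g(L-b)\ge2k$, so

$$\sum_i|a_i+b_i-\ell_i|\ge2k\qquad(a,b\in G).\tag{6}$$

We show that (6) implies $\#G\le\#\{a\in\Gamma:|a|\ge N+k\}$.

*Step 1: compression.* Fix $i$, and replace each fiber of $G$ in direction $i$ by the top segment of $\{0,\dots,\ell_i\}$ of the same size. We check that this preserves (6).

Take two nonempty fibers $U,U'$, possibly equal, and let $d$ be the minimum of $|u+u'-\ell_i|$ over $u\in U$ and $u'\in U'$. For the top segments, the corresponding minimum is $(\ell_i+2-\#U-\#U')_+$. If $d\ge1$, then $U$ and $\ell_i-U'$ are disjoint, and the $d-1$ integers between a closest pair belong to neither set. Hence $\#U+\#U'+d-1\le\ell_i+1$, so the minimum does not decrease.

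Every nontrivial compression increases $\sum_{a\in G}|a|$. We may therefore assume that $G$ is closed upwards. Applying (6) to $\max(a,\ell-b)$ and $b$ then gives

$$\sum_i(a_i+b_i-\ell_i)_+\ge2k\qquad(a,b\in G).\tag{7}$$

*Step 2: injectivity.* Let $r=2k-1$ and $\partial=\sum_i\partial/\partial z_i$. We claim that $\partial^r$ is injective on the real span of the monomials $z^b$, $b\in G$.

Suppose that $P=\sum_{b\in G}p_bz^b\ne0$ and $\partial^rP=0$. By Taylor's formula,

$$P(z+\mathbf 1)=\sum_{j<r}\frac{\partial^jP(z)}{j!}=:\sum_aq_az^a.$$

Choose $a$ with $q_a\ne0$ and $|a|$ minimal. The middle expression shows that some $a'\in G$ satisfies $a\le a'$ and $|a'|-|a|<r$.

Substitute $-1/(1+z_i)$ for each $z_i$ and multiply by $(\mathbf 1+z)^\ell$. This gives the polynomial identity

$$\sum_{b\in G}p_b\,z^b(\mathbf 1+z)^{\ell-b}=\sum_{u}q_u(-1)^{|u|}(\mathbf 1+z)^{\ell-u}.$$

By minimality, the coefficient of $z^{\ell-a}$ on the right is $\pm q_a\ne0$. The left side then forces $b\le\ell-a$ for some $b\in G$. Thus $\sum_i(a_i'+b_i-\ell_i)_+\le|a'|-|a|<r$, contradicting (7).

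*Step 3: pairing levels.* Let $\Gamma_j$ and $G_j$ consist of the elements with $|a|=j$. For an integer $j\le N+k-1$, put $j'=2N+r-j$, so that $j'\ge N+k$. Let $E$ be the set of elements of $\Gamma_{j-r}$ lying below some element of $G_j$. Since $\partial^r$ maps the span of the monomials of $G_j$ into that of $E$, Step 2 gives $\#G_j\le\#E$.

Suppose that $a\in E$ lies below $a'\in G_j$. Then $\ell-a\notin G$, since otherwise (7), applied to $a'$ and $\ell-a$, would give $r\ge2k$. So $\ell-E$ and $G_{j'}$ are disjoint subsets of $\Gamma_{j'}$, and

$$\#G_j+\#G_{j'}\le\#\Gamma_{j'}.$$

Summing over all integers $j\le N+k-1$ proves (i).

(ii) Let $t>0$ and $h=t/k$. Apply (i) to $v\mapsto g(hv)/h$ on the grid with half-sides $\lfloor L_i/h\rfloor$. As $k\to\infty$, the uniform law on this grid, scaled by $h$, converges weakly to the law of $V$. The portmanteau theorem gives $\mathbb P(g(V)>t)\le\mathbb P(\sum_iV_i\ge t)$, and $\sum_iV_i$ has no atom at $t$. The case $t=0$ follows by letting $t\downarrow0$. ■

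### A.2 Proof of Theorem 8

**Proof** Rescale and condition as in Theorem 7. The function $g$ in (4) is now $H$-valued, odd and 1-Lipschitz. With $T=\sum_iV_i$ and $q(s)=\mathbb P(|T|>s)$, it suffices to prove $\mathbb P(\|g(V)\|>t)\le\frac{2e^3}9q(t)$ on each fixed box. Since $g(0)=0$, we have $\|g\|\le\sum_iL_i$, so only the range $0<t<\sum_iL_i$ needs proof.

*Moment comparison.* Let $\mathcal F$ be the class of even $C^2$ functions $\phi$ whose second derivative is nonnegative and convex. It contains $x^2$ and $(|x|-a)_+^3$ for $a\ge0$, and it is preserved by $\phi\mapsto\mathbb E\phi(\cdot+b\epsilon)$.

For $\phi\in\mathcal F$, the ratio $\phi'(x)/x$ is nondecreasing on $(0,\infty)$, so $s\mapsto\phi(\sqrt s)$ is convex. Expanding $\|u\pm w\|^2$ and using the Cauchy–Schwarz inequality, we obtain, for $\|w\|\le b$,

$$\mathbb E\phi(\|u+\epsilon w\|)\le\mathbb E\phi(\|u\|+\epsilon\|w\|)\le\mathbb E\phi(\|u\|+\epsilon b).\tag{8}$$

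Write $V_i=L_i\sum_{j\ge1}2^{-j}\epsilon_{ij}$ and truncate each series at $j=m$. Then $g$ becomes an odd function of finitely many signs. Its Doob martingale starts at zero and has increments $\epsilon_{ij}w_{ij}$, where $w_{ij}$ is predictable and $\|w_{ij}\|\le L_i2^{-j}$. Applying (8) from the last increment to the first, and letting $m\to\infty$, gives

$$\mathbb E\phi(\|g(V)\|)\le\mathbb E\phi(T)\qquad(\phi\in\mathcal F).\tag{9}$$

*Tail comparison.* The variable $T$ has an even log-concave density, so $q$ is log-concave on $[0,\infty)$. Hence there is $\lambda>0$ with $q(s)\le q(t)e^{-\lambda(s-t)}$ for all $s\ge0$. Put $y=\lambda t$.

- If $y\le\sqrt2$, then $1=q(0)\le e^{\sqrt2}q(t)$, and $e^{\sqrt2}<2e^3/9$.
- If $\sqrt2\le y\le3$, then (9) bounds the probability by $\mathbb ET^2/t^2\le2e^yy^{-2}q(t)$. The factor $2e^yy^{-2}$ is convex, with endpoint values $e^{\sqrt2}$ and $2e^3/9$.
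- If $y\ge3$, take $a=t-3/\lambda\ge0$. Then (9) bounds the probability by

$$\frac{\mathbb E(|T|-a)_+^3}{(t-a)^3}\le\frac{\lambda^3}{27}\,q(t)\int_a^\infty3(s-a)^2e^{-\lambda(s-t)}\,ds=\frac{2e^3}9\,q(t).$$

These cases cover all $y>0$. ■

### A.3 Proof of Proposition 10

**Proof** (i) Let $X_1$ be a fair Bernoulli variable and let $X_2$ be uniform on $[0,1/2]$. Take $f(x)=x_1$, $c=(1,1)$ and $M=0$. As $t\uparrow1$,

$$\mathbb P(\Delta>t)=\tfrac14,\qquad\mathbb P(f(X)-M>t)=\tfrac12,\qquad\mathbb P(R>t)\to\tfrac18.$$

For the unimodal median bound, let $n=1$, $f(x)=x$ and $M=0$. Let $X_1$ be the equal mixture of the point mass at zero and the uniform law on $[0,1]$. Then $\mathbb P(X_1>t)=(1-t)/2$ and $\mathbb P(R>t)=(1-t)/4+(1-t)^2/8$. The ratio tends to 2 as $t\uparrow1$.

(ii) Let $n=1$, let $X_1$ be Bernoulli with parameter $p$, and take $f(x)=-x$ and $t=p/2$. The two probabilities are $1-p$ and $p(1-p)$, and their ratio is unbounded as $p\downarrow0$.

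(iii) Let $D_i=X_i-X_i'$ for the first assertion and $D_i=X_i$ for the second. We may assume that $D_1$ has variance 1. For linear $f$, the hypothesis says that $\mathbb P(\sum_ic_iD_i>t)$ is nondecreasing in each $c_i\ge0$, for every $t>0$.

Take $c_1=1$ and $c_i=\sqrt{s/(n-1)}$ for $i\ge2$. By the central limit theorem, $\mathbb P(D_1+\sqrt s\,\gamma>t)$ is nondecreasing in $s>0$, where $\gamma$ is an independent standard Gaussian variable. By the heat equation, its derivative in $s$ is $-\frac12p_s'(t)$, where $p_s$ is the even density of $D_1+\sqrt s\,\gamma$. So every $p_s$ is unimodal. Unimodality is preserved under weak limits, hence $D_1$ is unimodal. The converse in the symmetric case is Corollary 9(ii).

(iv) Let $X$ be standard Gaussian and let $f$ be the identity map into Euclidean $\mathbb R^n$, with every $c_i=1$. Then $\|\Delta\|/\sqrt{2n}\to1$ in probability, while $R/\sqrt{2n}$ is standard Gaussian. Take $t=\theta\sqrt{2n}$, and let first $n\to\infty$ and then $\theta\uparrow1$. The constant must be at least $1/\mathbb P(|\gamma|>1)>3.15$. ■

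## Appendix B. Proofs of Sections 3 and 4

**Proof of Corollary 12** Bernoulli variables are lattice unimodal. Extend $f$ to $\mathbb Z^n$ by clipping each coordinate to $\{0,1\}$, and apply Theorem 7(ii). ■

**Proof of Corollary 14** Apply Theorem 6 with $W_i=b_i|Z_i|$. For $\alpha=1$, the sum has characteristic function $\prod_i(1+b_i^2s^2)^{-1}$, and partial fractions give the formula. If the $X_i$ are standard exponential, then $X_i-X_i'\overset d=Z_i$. So $f(x)=\sum_ib_ix_i$ is admissible and attains half of the bound. ■

**Proof of Corollary 15** Every stable law is unimodal (Yamazato, 1978), so (3) applies, with equality for $f(x)=\sum_ic_ix_i$. The characteristic function of $R$ is $\exp(-2|s|^\alpha\sum_ic_i^\alpha)$. For $\alpha=1$, $R$ is Cauchy with scale $2\sum_ic_i$, and Corollary 9(i) gives the last claim. ■

**Proof of Corollary 17** Apply Corollary 9(i) to $\pm\|\sum_ix_i\|$, with envelopes $\|u-v\|$. ■

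**Proof of Corollary 18** The supremum has envelopes $Kd/n$. By symmetrization its mean is at most $2\mathcal R$, so it is at most $4\mathcal R$ with probability at least $1/2$. Combine (2) with (5) at $a=4\mathcal R$. ■

**Proof of Corollary 19** Let $J_y$ be the objective, which is $\lambda$-strongly convex, and put $w'=\hat w(y')$. Since $\nabla J_{y'}(w')=0$,

$$\lambda\|\hat w(y)-w'\|\le\|\nabla J_y(w')-\nabla J_{y'}(w')\|\le\frac1n\sum_i\|x_i\|\,|y_i-y_i'|.$$

Apply Theorem 8 with $c_i=\|x_i\|/(\lambda n)$. ■

## References

R. Adamczak. A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electronic Journal of Probability*, 13, 2008.

V. Bentkus. On measure concentration for separately Lipschitz functions in product spaces. *Israel Journal of Mathematics*, 158, 2007.

Z. W. Birnbaum. On random variables with comparable peakedness. *Annals of Mathematical Statistics*, 19, 1948.

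J. Birrell. A generalized McDiarmid inequality: Non-uniform unbounded differences and sample reuse. arXiv:2610.17159, 2026.

B. Bollobás and I. Leader. Compressions and isoperimetric inequalities. *Journal of Combinatorial Theory, Series A*, 56, 1991a.

B. Bollobás and I. Leader. Isoperimetric inequalities and fractional set systems. *Journal of Combinatorial Theory, Series A*, 56, 1991b.

E. Croot, V. F. Lev, and P. P. Pach. Progression-free sets in $\mathbb Z_4^n$ are exponentially small. *Annals of Mathematics*, 185, 2017.

D. Dzindzalieta, T. Juškevičius, and M. Šileikis. Optimal probability inequalities for random walks related to problems in extremal combinatorics. *SIAM Journal on Discrete Mathematics*, 26, 2012.

M. L. Eaton. A probability inequality for linear combinations of bounded random variables. *Annals of Statistics*, 2, 1974.

H. Eshima, A. R. Esposito, and A. Paudice. A one-sided McDiarmid-type inequality for heavy tails via reverse KL tensorization. arXiv:2610.21103, 2026.

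P. Frankl and Z. Füredi. On hypergraphs without two edges intersecting in a given number of vertices. *Journal of Combinatorial Theory, Series A*, 36, 1984.

D. J. Fresen. Variations and extensions of the Gaussian concentration inequality, Part I. arXiv:1812.10938, 2018.

J. L. Hodges and E. L. Lehmann. Matching in paired comparisons. *Annals of Mathematical Statistics*, 25, 1954.

H. Huang, O. Klurman, and C. Pohoata. On subsets of the hypercube with prescribed Hamming distances. *Journal of Combinatorial Theory, Series A*, 171, 2020.

G. O. H. Katona. Intersection theorems for systems of finite sets. *Acta Mathematica Academiae Scientiarum Hungaricae*, 15, 1964.

E. M. Khribch and B.-E. Chérief-Abdellatif. Convex order under a tail envelope. arXiv:2612.04017, 2026.

D. J. Kleitman. On a combinatorial conjecture of Erdős. *Journal of Combinatorial Theory*, 1, 1966.

A. Kontorovich. Concentration in unbounded metric spaces and algorithmic stability. In *International Conference on Machine Learning*, 2014.

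M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

S. Li and Y. Liu. Concentration and moment inequalities for general functions of independent random variables with heavy tails. *Journal of Machine Learning Research*, 25, 2024.

A. Maurer and M. Pontil. Concentration inequalities under sub-Gaussian and sub-exponential conditions. In *Advances in Neural Information Processing Systems*, 2021.

C. McDiarmid. Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics*. Springer, 1998.

H. Nakajima. Isoperimetric inequality on a metric measure space and Lipschitz order with an additive error. arXiv:1902.07424, 2019.

I. Pinelis. Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. *Annals of Statistics*, 22, 1994.

I. Pinelis. On normal domination of (super)martingales. *Electronic Journal of Probability*, 11, 2006.

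R. A. Proctor. Representations of $\mathfrak{sl}(2,\mathbb C)$ on posets and the Sperner property. *SIAM Journal on Algebraic and Discrete Methods*, 3, 1982.

M. Yamazato. Unimodality of infinitely divisible distribution functions of class L. *Annals of Probability*, 6, 1978.
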